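# Spectrum Dependent Learning Curves for Wide Neural Networks that Learn Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute exact learning curves for wide two-layer networks trained by gradient descent outside the kernel regime. Inputs are uniform on the sphere in dimension $d$, the target is an isotropic Gaussian random function, and the sample size is proportional to $d^\ell$ with $\ell\ge3$. Both layers are trained for any fixed number of steps, while polynomials of degree below $\ell$ are fitted by least squares. Each neuron moves a distance comparable to its own norm, so the Neural Tangent Kernel (NTK) approximation fails. We prove that the trained network is nevertheless asymptotically linear in the labels: it is a spectral filter of the degree-$\ell$ kernel matrix. The filter is given by a closed scalar recursion of spin glass type. The learning curve of Bordelon, Canatar and Pehlevan is recovered as its lazy, long-time limit.

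## 1 Introduction

Bordelon, Canatar and Pehlevan (2020) explained the generalization of wide networks through the spectrum of a kernel. On the sphere, their theory predicts learning stages. With $p\asymp d^\ell$ samples, lower degrees have been learned, degree $\ell$ follows an explicit curve, and higher degrees are untouched. The link to networks goes through the NTK, which requires the weights to stay near their initial values. Does the spectral description survive when the weights move?

For targets with low-dimensional structure it does not, since feature learning can beat every fixed kernel (Damian et al., 2022). The teachers used to exhibit the learning stages, however, are isotropic random functions. For Gaussian targets of this kind, we show that the description survives after the NTK has failed. Our results are as follows.

- The trained network converges in $L^2$ to a kernel predictor with an explicit filter. This holds for plain gradient descent, and also with weight decay and Langevin noise.
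- Neurons follow the dynamics of a spin glass whose covariance is set by the residual. Their correlation and response functions determine the filter.
- We obtain exact training and generalization errors at every step, along with the exact excess over the best kernel method.

The theorem has three main restrictions. The number of steps is fixed as $d\to\infty$. The lower stages are removed by a least squares fit instead of being learned by the dynamics. The stages $\ell\le2$ are not covered.

### 1.1 Related Work

Kernel learning curves at polynomial sample sizes were established by Ghorbani et al. (2021), Xiao et al. (2022) and Misiakiewicz and Saeed (2024). Montanari and Zhong (2022) treat tangent models of finite width. These results concern lazy training (Chizat et al., 2019).

Mean field theories (Mei et al., 2018; Bordelon and Pehlevan, 2022) describe feature learning on a given dataset. Sharp results averaged over the data are known for one or two large steps (Ba et al., 2022; Cui et al., 2024; Moniri and Hassani, 2026) and for boundedly many neurons (Celentano et al., 2021), with $p\asymp d$. At $p\asymp d^2$, Erba et al. (2025) and Martin et al. (2026) analyze quadratic activations. Petrini et al. (2022) derive exponents for random targets in fixed dimension.

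The closest work is that of Montanari and Urbani (2025), who use non-rigorous dynamical mean field theory to relate large two-layer networks to spin glasses. We know of no earlier theorem giving the test error of multi-step, non-lazy training at $p\asymp d^\ell$ with $\ell\ge3$.

Our single-neuron equations are a discrete relative of those of Crisanti et al. (1993) and Cugliandolo and Kurchan (1993), which were proved by Ben Arous et al. (2006). We use Gaussian conditioning as in Bolthausen (2014) and iterated Poincaré inequalities as in Adamczak and Wolff (2015). Our two-neuron expansion resembles the low-degree likelihood calculation for tensor PCA (Kunisky et al., 2019).

## 2 Learning Curves under Feature Learning

### 2.1 Notation and Problem Setup

The inputs $X=(x_1,\dots,x_p)$ are independent and uniform on $\mathbb S^{d-1}$. Let $N_k$ be the dimension of the spherical harmonics of degree $k$. Let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$, and let $\mathbf Q_k=(Q_k(x_i\cdot x_j))_{ij}$.

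Fix $\ell\ge3$ and let $d\to\infty$ with $p/N_\ell\to\alpha\in(0,\infty)$. Write $\mathbf Q=\mathbf Q_\ell$ and $\mathbf k(x)=(Q_\ell(x\cdot x_i))_i$. Let $\mu$ be the Marchenko–Pastur law with mean $1$ and variance $\alpha$. Let $\mathcal P$ be the polynomials of degree below $\ell$, and let $\Pi$ project $\mathbb R^p$ onto the orthogonal complement of $\{P(X):P\in\mathcal P\}$.

**Target.** The labels are $y_i=f^*(x_i)+\varepsilon_i$, where
$$f^*=P^*+\sum_{k\ge\ell}f_k^*.$$
Here $P^*\in\mathcal P$ is arbitrary. The $f_k^*$ are independent centered Gaussian fields with covariance $S_kQ_k(x\cdot x')$, where $\sum_kS_k<\infty$. The noise is independent and Gaussian with variance $S_\varepsilon\ge0$. Put
$$S=S_\ell,\qquad \Delta=S_\varepsilon+\sum_{k>\ell}S_k,$$
and assume $S+\Delta>0$. The case $\Delta=0$, $P^*=0$ is the Gaussian limit of the pure mode teacher of Bordelon et al.

**Network.** The activation $\sigma$ is smooth and not affine, and each of its derivatives of positive order is bounded. Examples are tanh, erf, softplus and GELU. A neuron has parameters $\theta=(c,w)\in\mathbb R\times\mathbb R^d$ and output
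$$\varphi(\theta,x)=d^{-1/2}c\,\sigma(w\cdot x).$$
Initially $w_0\sim\mathcal N(0,I)$ and $c_0=\pm\sqrt d$ with a fair sign. The infinitely wide network is
$$f_t(x)=b\sqrt{p/d}\;\langle\varphi(\theta_t,x)\rangle,$$
where $b>0$ and $\langle\cdot\rangle$ averages over neurons with the data fixed. At this output scale, weights and predictions both change at order one.

The predictor is $F_t=f_t+P_t$, where $P_t\in\mathcal P$ is the least squares fit to $y-f_t(X)$. Its residual is $r_t=\Pi(y-f_t(X))$. The fit removes modes whose NTK eigenvalues are larger by powers of $d$, and so permits steps of the size natural to stage $\ell$.

**Training.** Fix $\eta>0$, $\gamma\in(0,1]$ and $\tau\ge0$. Each neuron follows
$$\theta_{t+1}=\gamma\theta_t+\eta\Big(\sqrt{d/p}\sum_ir_{t,i}\nabla_\theta\varphi(\theta_t,x_i)+\sqrt\tau\,\xi_t\Big),\tag{1}$$
with its own standard Gaussian noise $\xi_t$. For $\gamma=1$, $\tau=0$ and width $n$, this is gradient descent on $|r|^2/2p$ with learning rate $\eta nd/b$.

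### 2.2 Order Parameters

The limit is described by a readout amplitude $\beta_t$, a scalar Gaussian process $\mathsf w_t$, and two polynomial filters $\rho_t$ and $h_t$.

**Algorithm 1 (Computing the filters).** Start from $\beta_0=1$ and $\mathsf w_0\sim\mathcal N(0,1)$. At step $t$, the variable $\mathsf w_t$ is a linear combination of $\mathsf w_0$ and of centered Gaussians $\mathsf n_0,\dots,\mathsf n_{t-1}$ that are independent of $\mathsf w_0$. Let $R_{ts}$ be the coefficient of $\mathsf n_s$, so that $R_{ts}=0$ for $s\ge t$.

1. For $s\le t$, set
$$q_{ts}=\mathbb E\,\mathsf w_t\mathsf w_s,\qquad a_k(t)=\mathbb E\,\sigma^{(k)}(\mathsf w_t),\qquad \kappa_k(t,s)=\frac{a_k(t)a_k(s)\,q_{ts}^{k-1}}{(k-1)!}.$$

2. Define
$$h_t(\lambda)=b\beta_t\sum_{s<t}\beta_sR_{ts}\,\kappa_\ell(t,s)\,\rho_s(\lambda),$$
$$\rho_t(\lambda)=1-\lambda h_t(\lambda)-b\beta_t\sum_{s<t}\beta_sR_{ts}\sum_{k>\ell}\kappa_k(t,s)\,\rho_s(\lambda).$$

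3. Let $V_k(t,s)=\int\rho_t\rho_s\,(S\lambda+\Delta)\,d\mu$ for $k>\ell$. Define $V_\ell(t,s)$ by the same integral with an extra factor $\lambda$. Set
$$\Gamma_{ts}=\sum_{k\ge\ell}V_k\kappa_k,\quad I_{ts}=\sum_{k\ge\ell}V_k\frac{a_k(t)a_k(s)q_{ts}^{k-2}}{(k-2)!},\quad J_{ts}=\sum_{k\ge\ell}V_k\frac{a_{k+2}(t)a_k(s)q_{ts}^{k-1}}{(k-1)!}.$$

4. Give $\mathsf n_t$ the covariances $D_{ts}=\mathbb E\,\mathsf n_t\mathsf n_s=\tau\mathbf 1_{t=s}+\beta_t\beta_s\Gamma_{ts}$, and update
$$\beta_{t+1}=\gamma\beta_t+\eta\sum_{s<t}\beta_sR_{ts}\Gamma_{ts},$$
$$\mathsf w_{t+1}=\gamma\mathsf w_t+\eta\Big(\mathsf n_t+\beta_t\sum_{s<t}\beta_sR_{ts}(I_{ts}\mathsf w_s+J_{ts}\mathsf w_t)\Big).$$

The series converge absolutely by Parseval's identity for $\sigma',\sigma'',\sigma'''$. The matrix $D$ is positive semidefinite by the Schur product theorem.

### 2.3 The Trained Network Is a Kernel Machine

**Proposition 1.** *Fix $T$. If $\tau=0$, assume that $\beta_t\rho_t$ is not the zero polynomial for any $t<T$. Then for all $s,t\le T$, in probability,*
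$$\Big\|F_t-P^*-\mathbf k(\cdot)^\top h_t(\mathbf Q)\big(y-P^*(X)\big)\Big\|_{L^2}\to0,$$
$$\big\langle\,|w_t\cdot w_s/d-q_{ts}|\,\big\rangle\to0.$$
*The same holds at every finite width $n\ge d^{C}$, where $C$ depends only on $\ell$ and $T$.*

The assumption at $\tau=0$ says that neither the limiting readout nor the limiting training error vanishes exactly before step $T$.

The proof is in the Supplementary Information (SI). Its difficulty is the factor $\sqrt{p/d}$ in $f_t$. Because of it, the predictor depends on a vanishing correction to the distribution of the neurons.

To find this correction, we first drive the neurons by a Gaussian residual. The paths of two neurons are then independent up to a likelihood ratio with an expansion in powers of
$$\delta=d/\sqrt p.$$
The first order term produces a kernel, the second cancels by sign symmetry, and the third is small exactly when $\ell\ge3$. A stability argument then replaces the Gaussian residual by the true one.

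### 2.4 Spectral Dependency of Learning Curves

Let $E_k(t)$ be the squared norm of the degree-$k$ component of $F_t-f^*$, and let $E_g=\sum_kE_k$.

**Proposition 2.** *Under the same assumptions, in probability, $E_k(t)\to0$ for $k<\ell$, $E_k(t)\to S_k$ for $k>\ell$, and*
$$E_\ell(t)\to S+\alpha\int\big[\lambda(S\lambda+\Delta)h_t^2-2S\lambda h_t\big]\,d\mu.\tag{2}$$
*The error $E_g(t)$ converges to the sum of these limits. The training error $|r_t|^2/p$ converges to $\int\rho_t^2(S\lambda+\Delta)\,d\mu$.*

Completing the square in (2) shows that the network exceeds the error of optimally tuned kernel ridge regression by exactly
$$\alpha\int_{\lambda>0}\lambda(S\lambda+\Delta)\Big(h_t-\frac S{S\lambda+\Delta}\Big)^2d\mu.$$

Feature learning enters only through the filter. The residual at time $s$ acts on degree $k$ at time $t$ with a weight containing the factor $q_{ts}^{k-1}$. As the weights turn away from their earlier directions, this factor suppresses higher degrees more strongly than lower ones.

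## 3 Comparison with the NTK

Take $\gamma=1$, $\tau=0$ and $\eta=\eta_0/b$, and let $b\to\infty$ in Algorithm 1. Then $q_{ts}\to1$, $\beta_t\to1$, and $bR_{ts}\to\eta_0$ for $s<t$. The $\kappa_k$ become the Taylor coefficients of the first-layer NTK.

Suppose $\kappa_\ell\neq0$ and put $\lambda_0=\sum_{k>\ell}\kappa_k/\kappa_\ell$. The recursion gives
$$\rho_t=\big(1-\eta_0\kappa_\ell(\lambda+\lambda_0)\big)^t,\qquad h_t=\frac{1-\rho_t}{\lambda+\lambda_0}.$$
For small $\eta_0$, let $t\to\infty$. The Stieltjes transform of $\mu$ evaluates (2) as
$$E_\ell=\frac{Sz^2+\alpha\Delta}{(z+\alpha)^2-\alpha},\qquad z=\lambda_0+\frac z{z+\alpha},\quad z>0.$$
At $\Delta=0$, this is the mode error of Bordelon et al. in stage $\ell$.

At finite $b$, the NTK prediction can be wrong after a single step. For $\sigma=\sin$ and odd $\ell$, the filter $h_1$ equals its NTK value times $e^{-\eta^2D_{00}/2}$. The cosine between $w_1$ and $w_0$ tends to $(1+\eta^2D_{00})^{-1/2}$, which can be arbitrarily small.

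## 4 Conclusion

On isotropic Gaussian targets, spectrum dependent learning curves do not require frozen features. From the cubic stage onward, gradient descent can move every neuron by an amount of order one and still produce a kernel predictor, with a filter that can be computed. Long training times, training without the polynomial fit, and deeper networks remain open.

## References

- Adamczak, Wolff (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields.*
- Ba, Erdogdu, Suzuki, Wang, Wu, Yang (2022). High-dimensional asymptotics of feature learning. *NeurIPS.*
- Bakry, Émery (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX.*
- Ben Arous, Dembo, Guionnet (2006). Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Relat. Fields.*
- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*
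- Bordelon, Canatar, Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML.*
- Bordelon, Pehlevan (2022). Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS.*
- Celentano, Cheng, Montanari (2021). The high-dimensional asymptotics of first order methods with random data. Preprint.
- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. *NeurIPS.*
- Crisanti, Horner, Sommers (1993). The spherical p-spin interaction spin-glass model: the dynamics. *Z. Phys. B.*
- Cugliandolo, Kurchan (1993). Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. *Phys. Rev. Lett.*
- Cui et al. (2024). Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980.
- Damian, Lee, Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. *COLT.*
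- Erba, Troiani, Zdeborová, Krzakala (2025). The nuclear route. arXiv:2505.17958.
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- Kunisky, Wein, Bandeira (2019). Notes on computational hardness of hypothesis testing. Preprint.
- Martin, Biroli, Bach (2026). High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483.
- Mei, Montanari, Nguyen (2018). A mean field view of the landscape of two-layer neural networks. *PNAS.*
- Misiakiewicz, Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- Moniri, Hassani (2026). Feature learning in linear-width two-layer networks. arXiv:2605.17767.
- Montanari, Urbani (2025). Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
- Montanari, Zhong (2022). The interpolation phase transition in neural networks. *Ann. Statist.*
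- Petrini, Cagnetta, Vanden-Eijnden, Wyart (2022). Learning sparse features can lead to overfitting in neural networks. arXiv:2206.12314.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Xiao, Hu, Misiakiewicz, Lu, Pennington (2022). Precise learning curves and higher-order scaling limits for dot product kernel regression. *NeurIPS.*

---

# Supplementary Information

## SI.1 Conventions and Background

An event is *negligible* if its probability is $O(d^{-n})$ for every $n$. We write $Y\prec a$ if $\{|Y|>d^\epsilon a\}$ is negligible for every $\epsilon>0$. We write $Y\lesssim a$ if these probabilities merely tend to zero. Our $\prec$ bounds are uniform in indices, so they survive polynomial unions. Everything we integrate over a negligible event has polynomially bounded moments, and we drop such contributions.

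The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. For functions on the sphere, $(\cdot,\cdot)$ is the $L^2$ inner product and $\psi_k$ is the degree-$k$ component. Note that $\dim\mathcal P=O(p/d)$ and $\delta=O(d^{-1/2})$.

We use the matrix Chernoff bound (Tropp, 2012) and three other standard facts.

- **Hypercontractivity** (Bakry and Émery, 1985). We have $\|P\|_{L^m}\le C_{m,k}\|P\|_{L^2}$ for polynomials of degree at most $k$ on the sphere. The same holds for the functions $U\mapsto(\psi_k,\psi'_k\circ U)$ on $SO(d)$.
- **Gaussian Poincaré inequality** (Pisier, 1986). A smooth Hilbert-valued function of a standard Gaussian vector satisfies $\mathbb E|f-\mathbb Ef|^m\le C_m\mathbb E|\nabla f|^m$.
- **Schur orthogonality.** For a Haar rotation $U$, the variables $(\psi_k,\psi'_k\circ U)$ are orthogonal, with second moments $(\psi_k,\psi_k)(\psi_k',\psi_k')/N_k$. Also,
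$$\mathbb E\,\psi(Ux)\psi'(Ux')=\sum_k(\psi_k,\psi_k')\,Q_k(x\cdot x').\tag{S1}$$

## SI.2 Estimates on the Sample

**Lemma 1.**

*(a) Off a negligible event, $\frac12(P,P)\le\frac1p\sum_iP(x_i)^2\le2(P,P)$ for all $P\in\mathcal P$. This remains true with any one point removed.*

*(b) $\sup_{k\ge\ell}\|\mathbf Q_k\|\prec1$, and $\mathbb E|\mathbf Q_k-I|^2\le Cp/d$ for $k>\ell$.*

*(c) $p^{-1}\operatorname{Tr}\mathbf Q^n\to\int\lambda^nd\mu$ in $L^1$.*

*Proof.* The vector $Y_k(x)$ of orthonormal harmonics has squared norm $N_k$. Matrix Chernoff therefore gives (a), and gives the norm bound in (b) for $k\le2\ell$.

For $k>2\ell$, use Laplace's formula $Q_k(z)=\mathbb E(z+i\sqrt{1-z^2}\,u_1)^k$, with $u$ uniform on $\mathbb S^{d-2}$. It gives $|Q_k(z)|\le C(z^2+1/d)^{\ell+1/2}$, so the off-diagonal row sums are $\prec d^{-1/2}$. The Frobenius bound follows from $\mathbb EQ_k(x_1\cdot x_2)^2=1/N_k$.

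For (c), let $e_i=Y_\ell(x_i)/\sqrt{N_\ell}$ and $B_i=\sum_{j\ne i}e_je_j^\top$. Then
$$\operatorname{Tr}\mathbf Q^{n+1}=\sum_ie_i^\top(B_i+e_ie_i^\top)^ne_i.$$
Each summand is a polynomial in the quantities $e_i^\top B_i^me_i$ with $1\le m\le n$. The map $x_i\mapsto e_i$ is $O(1)$-Lipschitz. Concentration on the sphere thus gives $e_i^\top B_i^me_i=\operatorname{Tr}\mathbf Q^m/N_\ell+O_\prec(d^{-1/2})$. The resulting moment recursion is the same as for independent uniform unit vectors in $\mathbb R^{N_\ell}$, whose limit is $\mu$. ∎

**Lemma 2.** *Let $W=\pi(\Pi\mathbf Q\Pi)\Pi$, where $\pi$ is a polynomial of bounded degree and coefficients. Let $\psi,\psi'$ be deterministic functions whose $L^m$ norms are bounded in $d$ for each $m$. Put $Z(\psi,\psi')=p^{-1}\psi(X)^\top W\psi'(X)$.*

*(a) $\mathbb EZ=\sum_{k\ge\ell}W_k(\psi_k,\psi_k')$, where $W_\ell=\int\lambda\pi\,d\mu+o(1)$, and $W_k=\int\pi\,d\mu+o(1)$ uniformly in $k>\ell$.*

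*(b) $Z-\mathbb EZ\prec p^{-1/2}$.*

*(c) For an independent Haar rotation $U$, both $Z(\psi,\psi'\circ U)$ and $\sum_{k\ge\ell}(\psi_k,\psi_k'\circ U)$ are $\prec p^{-1/2}$.*

*Proof.* (a) Rotating all inputs leaves $W$ unchanged. Hence (S1) gives the formula with $W_k=p^{-1}\mathbb E\operatorname{Tr}W\mathbf Q_k$, which vanishes for $k<\ell$. The limits follow from Lemma 1 and $\operatorname{rank}(I-\Pi)=O(p/d)$.

(b) A superscript $(i)$ will mean that $x_i$ is removed and the result is padded with zeros. Let $\mathbf e$ be the $i$th basis vector and $\mathbf q=(Q_\ell(x_i\cdot x_j)\mathbf 1_{j\ne i})_j$. Define $\mathbf h$ so that $a\cdot\mathbf h$ is the value at $x_i$ of the least squares polynomial fitted to $a$ on the other points. Then
$$\mathbf Q-\mathbf Q^{(i)}=\mathbf e\mathbf q^\top+\mathbf q\mathbf e^\top+\mathbf e\mathbf e^\top,\qquad \Pi-\Pi^{(i)}=\frac{(\mathbf e-\mathbf h)(\mathbf e-\mathbf h)^\top}{1+|\mathbf h|^2},$$
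and $\psi(X)-\psi(X)^{(i)}=\psi(x_i)\mathbf e$. The vectors $\mathbf e,\mathbf q,\mathbf h$ have norms $\prec1$.

Suppose $a$ is independent of $x_i$, with $a_i=0$ and $|a|\prec\sqrt p$. Then $a\cdot\mathbf q$ and $a\cdot\mathbf h$ are polynomials in $x_i$ of degree at most $\ell$, with $L^2$ norms $\prec1$. By hypercontractivity, they are $\prec1$.

Expand $pZ$ in these perturbations. In any term containing one, the outermost perturbations are contracted with vectors $a$ of this kind or with vectors of norm $\prec1$. Hence $Z-Z^{(i)}\prec1/p$. Burkholder's inequality for the Doob martingale gives (b).

(c) By (b), it suffices to bound $\sum_{k\ge\ell}W_k(\psi_k,\psi_k'\circ U)$ for bounded $W_k$. For any fixed $k_0$, the terms with $k\le k_0$ are $\prec p^{-1/2}$ by Schur orthogonality and hypercontractivity. The remainder exceeds $p^{-1/2}$ with probability $O(p/N_{k_0})$, and $k_0$ is arbitrary. ∎

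## SI.3 A Network Driven by Gaussian Residuals

Write $y-P^*(X)=f_\ell^*(X)+\mathbf B^{1/2}\zeta_1$, where $\mathbf B=S_\varepsilon I+\sum_{k>\ell}S_k\mathbf Q_k$ and $\zeta_1$ is standard Gaussian. Put $\bar y=f_\ell^*(X)+\sqrt\Delta\,\zeta_1$. If $\Delta>0$, then $|\mathbf B^{1/2}-\sqrt\Delta I|\le|\mathbf B-\Delta I|/\sqrt\Delta$. If $\Delta=0$, then $\mathbf B=0$. In both cases Lemma 1 gives
$$|y-P^*(X)-\bar y|\lesssim\sqrt{p/d}.\tag{S2}$$

Let $\zeta$ be the standard Gaussian vector made of $\zeta_1$ and the normalized coefficients of $f^*_\ell$. We will define deterministic polynomials $\rho_s^d\to\rho_s$ recursively, starting from $\rho_0^d=1$. Given these for $s<t$, set
$$\bar r_s=\rho_s^d(\Pi\mathbf Q\Pi)\Pi\bar y=:\Phi_s\zeta.$$
Then $\|\Phi_s\|\prec1$. Moreover, $\Phi_u\Phi_s^\top$ has the form in Lemma 2, with $\pi=\rho^d_u\rho^d_s(S\lambda+\Delta)$.

Let $\bar\theta$ solve (1) with $\bar r$ in place of $r$, using the same initialization and noise. Let $\bar f_t$ be the resulting network. A neuron with $c_0<0$ is, after changing the sign of $c$, a neuron with $c_0>0$ driven by $-\zeta$. It therefore suffices to study the latter.

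Consider such a neuron's path $\omega=(\theta_0,\dots,\theta_t)$. We omit the bars on its coordinates until SI.5. The increments $g_s=(\theta_{s+1}-\gamma\theta_s)/\eta$ stack into
$$g=A\zeta+\sqrt\tau\,\xi,$$
where block $A_s$ depends only on $X$ and $\theta_s$. Put $C_X=AA^\top+\tau I$. For unit vectors $e,e'$,
$$e^\top A_uA_s^\top e'=Z\big(\sqrt d\,e\cdot\nabla\varphi(\theta_u,\cdot),\ \sqrt d\,e'\cdot\nabla\varphi(\theta_s,\cdot)\big),\tag{S3}$$
with $W=\Phi_u\Phi_s^\top$. Lemma 2 applies whenever $|\theta_u|,|\theta_s|=O(\sqrt d)$.

Each $A_s$ is determined by earlier observations, so Gaussian conditioning works as if $A$ were fixed. Wherever $C_X$ is invertible, this has two consequences:

- The density of $g$ given $(X,\theta_0)$ is the $\mathcal N(0,C_X(\omega))$ density evaluated at $g$.
- $\mathbb E[\zeta\mid X,\omega]=A^\top v_X$, where $v_X=C_X^{-1}g$.

Let $C_*(\omega)$ be the average of $C_X(\omega)$ over $X$, with $\omega$ frozen. Let $\mathbb P_*$ be the path law obtained by the same sequential conditioning with $C_*$ in place of $C_X$. This law is rotation invariant. Put $v=C_*^{-1}g$.

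**Lemma 3.** *Under $\mathbb P_*$, off a negligible event, the spectrum of $C_*$ lies in a fixed compact subset of $(0,\infty)$, and $|v|=O(\sqrt d)$. For $u,u'\le t$ and $s<t$,*
$$c_u/\sqrt d\to\beta_u,\qquad w_u\cdot w_{u'}/d\to q_{uu'},\qquad w_u\cdot v_s/d\to R_{us},$$
*and the readout coordinate of $v_s$ is $o(\sqrt d)$. Every fixed deviation from these limits is negligible. The matrix $q$ is positive definite.*

*Proof.* We use induction on $t$. Assume the claims about $\theta_0,\dots,\theta_{t-1}$, which determine $C_*$.

*The covariance.* Consider a function of boundedly many coordinates of $\sqrt d\,x$. By symmetry, its projection onto polynomials of degree at most $k$ is a polynomial in those coordinates. The coordinates converge to Gaussians, with all moments. Thus, for the functions in (S3), the product $(\psi_k,\psi_k')$ converges to the inner product of the $k$th Hermite components. By Parseval's identity, the sum over $k>\ell$ converges too.

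Write $\hat w=w/\sqrt d$. The $k$th Hermite component of $\sigma(\hat w\cdot Z)$ is the tensor $a_k(\hat w)\hat w^{\otimes k}/\sqrt{k!}$. Here $a_k(\hat w)=\mathbb E\sigma^{(k)}(\hat w\cdot Z)$, and $\nabla a_k=a_{k+2}\hat w$. Lemma 2(a) now gives, in operator norm,
$$(C_*)_{us}=\tau\mathbf 1_{u=s}I+\sum_{k\ge\ell}\frac{V_k(u,s)}{k!}\nabla_\theta\nabla_{\theta'}^\top\Big[cc'a_k(\hat w)a_k(\hat w')(\hat w\cdot\hat w')^k\Big]+o(1),\tag{S4}$$
evaluated at $\theta=\theta_u$ and $\theta'=\theta_s$. In particular, $C_*$ equals $D\otimes I$ plus a bounded matrix of bounded rank, up to $o(1)$.

*Invertibility.* This is immediate if $\tau>0$, so let $\tau=0$. Suppose the limiting quadratic form vanishes on vectors $e_u=(e_u^0,e_u')$. Let $T_u^k$ be the $k$th Hermite component of
$$\psi_u(Z)=e_u^0\sigma(\hat w_u\cdot Z)+\beta_u(e_u'\cdot Z)\sigma'(\hat w_u\cdot Z).$$
Then $\sum_u\rho_u\otimes T_u^k=0$ for all $k>\ell$.

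As a homogeneous polynomial, $T_u^k$ is divisible by $(\hat w_u\cdot Z)^{k-1}$. The forms $\hat w_u\cdot Z$ are linearly independent, so we may use them as coordinates. Different $u$ then contribute different monomials. Since $\rho_u\ne0$, every $T_u^k$ with $k>\ell$ vanishes, and $\psi_u$ is a polynomial.

Suppose $e_u\neq0$. If $e'_u$ is not parallel to $\hat w_u$, then $\sigma'$ is a polynomial. Otherwise $A_0\sigma(z)+A_1z\sigma'(z)$ is a polynomial, with $(A_0,A_1)\ne0$. In that case, a high derivative of $\sigma$ is either zero or homogeneous of negative degree. Being bounded, it is zero. So $\sigma$ is a polynomial, hence affine, which is excluded.

The limiting form depends on boundedly many inner products. Compactness makes its positivity uniform in $d$.

*The recursion.* Let $C_*=LL^\top$ be a block Cholesky factorization. The blocks $Z_a$ of $L^{-1}g$ are standard Gaussian given $\theta_0,\dots,\theta_a$. Block row $a$ of $L^{-1}$ is determined by that same past. We have
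$$v_s=\sum_{a\ge s}(L^{-1})_{as}^\top Z_a.$$
Hence $w_u\cdot v_s\prec\sqrt d$ for $u\le s$, and the readout coordinate of $v_s$ is $\prec1$. Conditioning on everything before the later innovation in each term also gives
$$v_s\cdot v_u=\operatorname{Tr}(C_*^{-1})_{su}+O_\prec(\sqrt d)=d\,(D^{-1})_{su}+o(d).$$

Put $n_u=\sum_sD_{us}v_s$. Then $n_u\cdot n_s/d\to D_{us}$, $n_u\cdot v_s/d\to\mathbf 1_{u=s}$ and $n_u\cdot w_0/d\to0$.

Substitute (S4) into $g=C_*v$, and write $\hat R_{us}=w_u\cdot v_s/d$. Up to $o(\sqrt d)$, the readout and weight parts of $g_u$ are
$$\sqrt d\sum_{s<u}\beta_s\hat R_{us}\Gamma_{us}\qquad\text{and}\qquad n_u+\beta_u\sum_{s<u}\beta_s\hat R_{us}(I_{us}w_s+J_{us}w_u).$$
By induction on $u$, the vector $w_u$ is the same combination of $w_0,n_0,\dots,n_{u-1}$ as in Algorithm 1, up to $o(\sqrt d)$. Pairing it with $v_s$ gives $\hat R_{us}\to R_{us}$, which closes this induction and proves the limits. Finally, $q$ is positive definite because $D$ is and $R_{u+1,u}=\eta\ne0$. ∎

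Let $\mathcal G$ be the rotation invariant event on which the spectral bound holds and all $|\theta_u|,|v_s|\le C\sqrt d$. Define
$$\chi_k(t,s)=b\,\mathbb E_*\Big[\mathbf 1_{\mathcal G}\Big(\varphi(\theta_t,\cdot)_k,\ \big(v_s\cdot\nabla\varphi(\theta_s,\cdot)\big)_k\Big)\Big],$$
$$h_t^d=\sum_{s<t}\chi_\ell(t,s)\rho_s^d,\qquad \rho_t^d=1-\lambda h_t^d-\sum_{s<t}\sum_{k>\ell}\chi_k(t,s)\rho_s^d.$$
Cauchy–Schwarz gives $\sum_k|\chi_k|\le C$. Lemma 3 and the Hermite limit in its proof give $\chi_\ell\to b\beta_t\beta_sR_{ts}\kappa_\ell$, and likewise for the sum over $k>\ell$. Thus $h_t^d\to h_t$ and $\rho_t^d\to\rho_t$, which completes the recursive construction.

## SI.4 Linearity in the Labels

For $z\in\{-1,0,1\}$, let $\mathbb P_z$ be the law of $(X,\omega,\omega')$ for two neurons driven by copies of $\zeta$ with correlation $z$. Their initializations and noises are independent. Under $\mathbb P_{**}$, the three objects are independent and both paths have law $\mathbb P_*$. Put
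$$\mathbf C=\begin{pmatrix}C_*&0\\0&C_*'\end{pmatrix},\qquad \mathcal E=\begin{pmatrix}C_X-C_*&zAA'^\top\\zA'A^\top&C_X'-C_*'\end{pmatrix},\qquad \mathbf v=\binom v{v'}.$$
Where the covariances are invertible, the density $\Lambda(z)=d\mathbb P_z/d\mathbb P_{**}$ satisfies
$$2\log\Lambda(z)=-\log\det(I+\mathbf C^{-1}\mathcal E)+\mathbf v^\top\mathcal E\mathbf v-(\mathcal E\mathbf v)^\top(\mathbf C+\mathcal E)^{-1}\mathcal E\mathbf v.\tag{S5}$$
Let $\Lambda_1$ be the corresponding density for a single path.

**Lemma 4.** *Under $\mathbb P_{**}$,*
$$\Lambda_1-1\prec\delta,\qquad\Lambda(z)-1\prec\delta,\qquad \tfrac12\big(\Lambda(1)-\Lambda(-1)\big)-\partial_z\Lambda(0)\prec\delta^3.$$
*Every event negligible under $\mathbb P_{**}$ is negligible under each $\mathbb P_z$.*

*Proof.* The paths are independent of $X$ under $\mathbb P_{**}$. By (S3) and Lemma 2(b), the entries of $C_X-C_*$ are $\prec p^{-1/2}$ in any orthonormal basis determined by $\omega$.

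For $AA'^\top$, write $\omega'$ as an independent Haar rotation of another path, and rotate its basis with it. Lemma 2(c) gives the same entrywise bound.

The matrices have size $O(d)$, and $|v|=O(\sqrt d)$. Therefore
$$|AA'^\top|,\quad|AA'^\top v'|,\quad|A'A^\top v|,\quad|v^\top AA'^\top v'|\ \prec\ \delta.\tag{S6}$$
The analogous bounds hold for $C_X-C_*$, and also $\operatorname{Tr}C_*^{-1}(C_X-C_*)\prec\delta$. Formula (S5) gives the first two claims.

On the event where these quantities are at most $d^\epsilon\delta$, formula (S5) is analytic and bounded for complex $|z|\le c_1/(d^\epsilon\delta)$, with $c_1>0$ a small constant. Cauchy's estimates give the third claim.

For the last claim, use induction on the number of steps. The same estimates hold at each shorter horizon. Off an event that is determined by the past and is negligible under $\mathbb P_{**}$, the following hold:

- The density of the past is at most $2$.
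- The two conditional means of the next increment differ by at most $d^{-1/4}$.
- The two conditional covariances are uniformly positive and differ by at most $d^{-1/4}$ in Frobenius norm.

The last two statements follow by inserting the above bounds into the Gaussian conditioning formulas. The conditional likelihood ratio then has $L^2$ norm at most $2$. By induction, the exceptional event is also negligible under $\mathbb P_z$. Cauchy–Schwarz gives $\mathbb P_z(\mathcal B)\le4\mathbb P_{**}(\mathcal B)^{1/2}+O(d^{-n})$ for every event $\mathcal B$. ∎

To treat training and test points together, let
$$\nu=\sum_i\delta_{x_i}+p\cdot\mathrm{Unif}(\mathbb S^{d-1}),\qquad [f]=\inf_{P\in\mathcal P}\|f-P\|_{L^2(\nu)}.$$
Define
$$L_t(x)=\sum_{s<t}\sum_{k\ge\ell}\chi_k(t,s)\sum_iQ_k(x\cdot x_i)\,\bar r_{s,i}.$$

**Lemma 5.** $[\bar f_t-L_t]\lesssim d$. *In particular, $[\bar f_t-L_t]\lesssim\sqrt{p/d}$.*

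*Proof.* Let $\Psi=\sum_{k\ge\ell}\varphi(\theta_t,\cdot)_k$, viewed in $L^2(\nu)$. On $\mathcal G$, its $L^m$ norms on the sphere are bounded, by hypercontractivity for the subtracted polynomial. Lemma 2(c) and the moment bound for independent sums give
$$(\Psi,\Psi')_\nu\prec\sqrt p\quad\text{under }\mathbb P_{**}.\tag{S7}$$

Let $\Theta(\zeta)$ be the odd part, in $\zeta$, of the average of $\Psi$ over neurons with $c_0>0$. Modulo $\mathcal P$, we have $\bar f_t=b\sqrt{p/d}\,\Theta$. Given $X$, the orthogonal projection of $\Theta$ onto linear functions of $\zeta$ is $M\zeta$, where
$$M=\mathbb E[\Psi\,(A^\top v_X)^\top\mid X].$$

Differentiating the Gaussian density gives $\partial_z\Lambda(0)=\Lambda(0)\,v_X^\top AA'^\top v_X'$. Writing the squared norms with two neurons therefore yields
$$\mathbb E\|\Theta-M\zeta\|_\nu^2=\mathbb E\|\Theta\|_\nu^2-\mathbb E|M|^2=\mathbb E_{**}\Big[(\Psi,\Psi')_\nu\Big(\frac{\Lambda(1)-\Lambda(-1)}2-\partial_z\Lambda(0)\Big)\Big].$$
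Here we have removed events that are negligible under all four laws. By Lemma 4 and (S7), this expression is $O(d^\epsilon\sqrt p\,\delta^3)$.

Next, compare $M$ with $M_*=\mathbb E_*[\mathbf 1_{\mathcal G}\Psi(A^\top v)^\top]$, with $X$ fixed. Their difference is $\mathbb E_*[\Psi(A^\top\tilde v)^\top]$, where
$$\tilde v=(\Lambda_1-1)v+\Lambda_1(v_X-v).$$
We have $|v_X-v|=|C_X^{-1}(C_X-C_*)v|\prec\delta$. Thus (S6) gives $\tilde v^\top AA'^\top\tilde v'\prec\delta^3$, and
$$\mathbb E|M-M_*|^2=\mathbb E_{**}\big[(\Psi,\Psi')_\nu\,\tilde v^\top AA'^\top\tilde v'\big]=O(d^\epsilon\sqrt p\,\delta^3).$$

Finally,
$$v^\top A\zeta=\sqrt{d/p}\sum_{s,i}\bar r_{s,i}\,v_s\cdot\nabla\varphi(\theta_s,x_i).$$
Rotation invariance of $\mathbb P_*$ and (S1) show that $b\sqrt{p/d}\,M_*\zeta=L_t$. The lemma follows because $(p/d)\sqrt p\,\delta^3=d^2$. ∎

## SI.5 Stability

We now bound the effect of an arbitrary perturbation of the residual. Let $\mathcal U$ be the unit ball of the orthogonal complement of $\mathcal P$ in $L^2(\nu)$. It contains the unit vectors in the range of $\Pi$, regarded as functions supported on the sample. For $u\perp\mathcal P$, put
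$$G_u(w)=\int u(x)\sigma(w\cdot x)\,d\nu(x),\qquad H_u(\theta)=d^{-1/2}c\,G_u(w).$$
The gradient in (1) is then $\sqrt{d/p}\,\nabla H_{r_t}$. Write $\|Y\|_m=\langle|Y|^m\rangle^{1/m}$, which is a random variable depending on the data.

**Lemma 6.** *There is $K\prec1$ such that, for all $\theta$ and $s<T$,*
$$\sqrt{d/p}\,\|\nabla^2H_{\bar r_s}(\theta)\|\le K(1+|\theta|/\sqrt d)^{\ell+1}.\tag{S8}$$
*Moreover, for every $m$ and $t\le T$,*
$$\sup_{u\in\mathcal U}\ \Big\|\sup_{e\in\mathbb R^{d+1}}\frac{|\nabla H_u(\bar\theta_t+e)|}{(1+|e|)^{2\ell+1}}\Big\|_m\prec1.\tag{S9}$$

*Proof.* For every unit $e\in\mathbb R^d$, Lemma 1(a) gives $\sum_i(e\cdot x_i)^2\le2p/d$ and $\sum_i(e\cdot x_i)^4\le6p/d^2$. Given $X$, the variables
$$p^{-1/2}\,e\cdot\nabla G_{\bar r_s}(w),\qquad \sqrt{d/p}\;e^\top\nabla^2G_{\bar r_s}(w)e$$
are therefore centered Gaussians, with variances uniformly $\prec1/d$.

A net of size $e^{O(d\log d)}$ shows that they are $\prec1$ uniformly over $e$ and $|w|\le d$. For $|w|>d$, Cauchy–Schwarz bounds them by $C|\bar r_s|\prec d^{\ell/2}\le(|w|/\sqrt d)^\ell$. This proves (S8).

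Since $\nabla H_{\bar r_s}(0)=0$, it follows that $\|\bar\theta_t\|_m\prec\sqrt d$ for all $m$. It also follows that the operator norms of the Jacobians of $\bar\theta_s\mapsto\bar\theta_t$ have $\|\cdot\|_m\prec1$.

We prove (S9) by induction on $t$, conditioning on $c_0>0$. The other sign is symmetric. The first step is to bound the neuron averages
$$\langle\nabla^nG_u(\bar w_t)\rangle=\int u(x)\,B_n(x)\,x^{\otimes n}d\nu,\qquad B_n(x)=\langle\sigma^{(n)}(\bar w_t\cdot x)\rangle,$$
for $0\le n\le2\ell$. Split $B_n=\mathbb E[B_n\mid X]+\tilde B_n$.

*The conditional mean.* By Lemma 4, its contribution is at most $2(\mathbb E_*\mathbf 1_{\mathcal G}|\nabla^nG_u|^2)^{1/2}$, up to a negligible term uniform in $u$. This second moment is the quadratic form at $u$ of a positive semidefinite dot product kernel with bounded diagonal.

Such a kernel is a nonnegative combination of the $Q_k$ with bounded total weight. The terms with $k<\ell$ vanish because $u\perp\mathcal P$. Each other $Q_k$ has norm at most $\|\mathbf Q_k\|+p/N_k$ on $L^2(\nu)$. The contribution is thus $\prec1$, uniformly in $u$.

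*The fluctuation.* Differentiate $\bar\theta_t$ with respect to $\zeta$ in a unit direction $e$. The result is a sum over $s<t$ of Jacobians applied to $\eta\sqrt{d/p}\,\nabla H_{\Phi_se}(\bar\theta_s)$. The induction hypothesis gives
$$\sup_x|\nabla_\zeta B_n(x)|\prec\sqrt{d/p}.$$
By the Poincaré inequality in $\zeta$, we have $\tilde B_n(x)\prec\sqrt{d/p}$ at each sample point and at each fixed $x$. By Fubini's theorem, the set of exceptional $x$ has superpolynomially small $\nu$-measure, off a negligible event.

The kernel $x\cdot x'$ has norm $O(p/d)$ on $L^2(\nu)$. By the Schur product inequality, so does $(x\cdot x')^n$ for each $n\ge1$. For $n=0$ the norm is $2p$. Altogether,
$$\sup_{u\in\mathcal U}|\langle G_u(\bar w_t)\rangle|\prec\sqrt d,\qquad \sup_{u\in\mathcal U}|\langle\nabla^nG_u(\bar w_t)\rangle|\prec1\quad(1\le n\le2\ell).\tag{S10}$$

*From averages to moments.* The kernel $(x\cdot x')^{2\ell+1}$ has norm $\prec1$ on $L^2(\nu)$. Indeed, the norm of a positive semidefinite kernel is subadditive in the measure, and row sums bound it for each of the two parts of $\nu$. Hence $\sup_{u,w}|\nabla^{2\ell+1}G_u(w)|\prec1$.

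Apply the Poincaré inequality in the neuron's own initialization and noise. With the Jacobian bound and Hölder's inequality, it gives
$$\|\nabla^nG_u(\bar w_t)\|_m\le|\langle\nabla^nG_u(\bar w_t)\rangle|+K_m\|\nabla^{n+1}G_u(\bar w_t)\|_{2m},$$
where $K_m\prec1$ does not depend on $u$. Descending from $n=2\ell$ shows that (S10) holds with $\|\cdot\|_m$ in place of the averages. Taylor's formula around $\bar w_t$, together with $\|\bar c_t\|_m\prec\sqrt d$, gives (S9). ∎

## SI.6 Proofs of the Propositions

*Proof of Proposition 1.* We show by induction on $t$ that, for every $m$,
$$\|\theta_t-\bar\theta_t\|_m\lesssim1,\qquad [f_t-L_t]\lesssim\sqrt{p/d},\qquad |r_t-\bar r_t|\lesssim\sqrt{p/d}.\tag{S11}$$
The first bound is trivial at $t=0$. Given it at time $t$, duality and (S9) yield
$$[f_t-\bar f_t]=b\sqrt{p/d}\,\sup_{u\in\mathcal U}\big\langle H_u(\theta_t)-H_u(\bar\theta_t)\big\rangle\lesssim\sqrt{p/d}.$$
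Lemma 5 then gives the second bound.

By the definition of $\rho_t^d$,
$$\bar r_t=\Pi\big(\bar y-L_t(X)\big)+\Pi\sum_{s<t}\sum_{k>\ell}\chi_k(t,s)(\mathbf Q_k-I)\Phi_s\zeta.$$
The last term is $\lesssim\sqrt{p/d}$ by Lemma 1(b). Together with (S2), this proves the third bound.

To advance one step, subtract the two updates:
$$\theta_{t+1}-\bar\theta_{t+1}=\gamma(\theta_t-\bar\theta_t)+\eta\sqrt{d/p}\,\big[\nabla H_{\bar r_t}(\theta_t)-\nabla H_{\bar r_t}(\bar\theta_t)+\nabla H_{r_t-\bar r_t}(\theta_t)\big].$$
Use (S8) for the difference of gradients and (S9) for the last term. The supremum over $u$ in (S9) allows $r_t-\bar r_t$ to depend arbitrarily on the data. Hölder's inequality closes the induction.

The statement about the weights now follows from (S11) and Lemmas 3 and 4.

For the predictor, let $\mathsf P[a]$ be the least squares polynomial fitted to $a\in\mathbb R^p$. Lemma 1(a) gives $\|\mathsf P[a]\|_{L^2}\le\sqrt{2/p}\,|(I-\Pi)a|$. Adding an element of $\mathcal P$ to $f_t$ leaves $F_t$ unchanged. Hence (S2) and (S11) imply
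$$\big\|F_t-P^*-L_t-\mathsf P[\bar y-L_t(X)]\big\|_{L^2}\lesssim d^{-1/2}.$$

The vector $\bar y-L_t(X)$ is the image of $\zeta$ under an $X$-measurable matrix of norm $\prec1$. Since $I-\Pi$ has rank $O(p/d)$, the fitted polynomial is $\lesssim d^{-1/2}$ in $L^2$.

For any $a$, the function $\sum_ia_iQ_k(x\cdot x_i)$ has squared $L^2$ norm $a^\top\mathbf Q_ka/N_k$. So the part of $L_t$ above degree $\ell$ is also $\lesssim d^{-1/2}$. What remains is
$$\mathbf k(x)^\top h_t^d(\Pi\mathbf Q\Pi)\Pi\bar y.$$

Removing the factors $\Pi$ is a perturbation of rank $O(p/d)$ and norm $\prec1$, and so costs $o(1)$. Replacing $h_t^d$ by $h_t$ costs $o(1)$ by Lemma 1(c). Replacing $\bar y$ by $y-P^*(X)$ costs $o(1)$ by (S2). This proves the claim at infinite width.

For width $n$, couple the network to $n$ independent neurons driven by the infinite-width residuals. With probability tending to one, each step has sampling error at most $(d\log n)^Cn^{-1/2}$ in $L^2(\nu)$. It also amplifies earlier errors by at most $(d\log n)^C$, since the update and its derivatives grow polynomially. The accumulated error over $T$ steps tends to zero once $n$ exceeds a sufficiently large power of $d$. ∎

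*Proof of Proposition 2.* The claims for $k\ne\ell$, and for their sum, follow from Proposition 1 and $\sum_{k>\ell}|(f_k^*,f_k^*)-S_k|\to0$.

Let $\mathbf Y$ have rows $Y_\ell(x_i)^\top/\sqrt{N_\ell}$, so that $\mathbf Q=\mathbf Y\mathbf Y^\top$. Write $f_\ell^*=\sqrt{S/N_\ell}\,\zeta_0\cdot Y_\ell$, with $\zeta_0$ standard Gaussian. By Proposition 1 and (S2),
$$E_\ell(t)=\frac1{N_\ell}\Big|\mathbf Y^\top h_t(\mathbf Q)\big(\sqrt S\,\mathbf Y\zeta_0+\sqrt\Delta\,\zeta_1\big)-\sqrt S\,\zeta_0\Big|^2+o(1)$$
in probability. Given $X$, this Gaussian quadratic form has variance $\prec1/p$ and mean
$$S+\frac1{N_\ell}\operatorname{Tr}\big[\mathbf Q(S\mathbf Q+\Delta I)h_t(\mathbf Q)^2-2S\mathbf Qh_t(\mathbf Q)\big].$$
Lemma 1(c) gives (2). The same calculation for $|\bar r_t|^2/p$, combined with (S11), gives the training error. ∎
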